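# Trimmed Grids: The Fewest Neighboring Cells for Grid-Based DBSCAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grid-based DBSCAN algorithms divide $\mathbb R^d$ into cells of diameter at most $\epsilon$ and compare each cell with the cells within distance $\epsilon$ of it. The number of these neighbors multiplies the cost of every step after the partitioning. We ask how small it can be made by changing the shape of the cells. Known results place the minimum between $3^d$ and $(4+o(1))^d$, and we show that neither base is correct. First, we construct a partition in which every cell has at most $d^3\beta^d$ neighbors, where $\beta=3.9343\ldots$ is the largest real root of $x^4-4x^3+4$. Second, we prove that $\beta$ is exactly optimal among partitions that use the fewest cells per unit volume, up to a subexponential factor. Third, we prove that every partition has a cell with at least $(\sqrt{14}-o(1))^d$ neighbors, where $\sqrt{14}=3.7416\ldots$. For the usual cubes the base is $7.067\ldots$.

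## 1 Introduction

Density-based clustering groups points that are linked through dense regions of space. Its best-known form is DBSCAN [1], which takes a radius $\epsilon$ and a threshold $MinPts$. A direct implementation needs quadratic time.

A standard remedy is a grid [2], [3], [4]. If each cell has diameter at most $\epsilon$, the core points of one cell lie in one cluster. It then suffices to compare each cell with its *neighbors*, the cells within distance $\epsilon$ of it. GriT-DBSCAN, due to Huang, Ma, Liu and Liu [4], finds the neighbors with a grid tree and then applies a merging test to neighboring pairs. Its authors note that the constant in their analysis is of order $d(2\lceil\sqrt d\rceil+1)^d$, and that this confines the method to low dimensions.

An index can skip empty neighbors, but it cannot remove non-empty ones. Their number depends on the shape of the cells, and the correctness of the method does not require cubes. This suggests the following question.

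> Over all partitions of $\mathbb R^d$ into cells of diameter at most $\epsilon$, how few neighbors can the cells have?

We call a partition *economical* if its number of cells per unit volume is within a factor $e^{o(d)}$ of the minimum. Our contributions are as follows.

- We construct an economical partition with at most $d^3\beta^d$ neighbors per cell, where $\beta=3.9343\ldots$ (Theorem 2).
- We prove that every economical partition has a cell with at least $(\beta-o(1))^d$ neighbors (Theorem 3). This answers the question, to exponential order, for economical partitions.
- We prove a lower bound of $(\sqrt{14}-o(1))^d$ for all partitions (Theorem 4). We do not determine the exact base for this larger class.

**Table 1.** The base $c$ in the neighbor count $(c+o(1))^d$.

| Partitions | Previous bounds | This paper |
|---|---|---|
| Cubes | at most $(2\lceil\sqrt d\rceil+1)^d$ neighbors [4] | $c=7.067\ldots$ |
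| Best economical | $3\le c\le4$ | $c=3.9343\ldots$ |
| Best overall | $3\le c\le4$ | $3.7416\le c\le3.9344$ |

Section 2 reviews related work, and Section 3 gives definitions and tools. Section 4 presents the construction. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Related work

### 2.1 Grid-based Algorithms

Gunawan [2] used a square grid for planar DBSCAN, and Gan and Tao [3] extended it to higher dimensions. De Berg, Gunawan and Roeloffzen [5] used axis-parallel boxes adapted to the data. Boonchoo et al. [6] and Huang et al. [4] addressed the growth in the number of neighbors by indexing the non-empty cubes. None of these works optimizes over the shape of the cells.

### 2.2 Partitions and Coverings

Take $\epsilon=1$. Vander Woude, Dixon, Pavan, Radcliffe and Vinodchandran [7, Corollary 1.6] showed that some ball of radius 1 meets at least $3^d$ cells. All of these are neighbors of the cell containing the center of the ball. Their proof uses the Brunn–Minkowski inequality and works in every norm.

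In the other direction, Erdős and Rogers [8] covered space by balls of radius $1/2$ with multiplicity polynomial in $d$. Neighboring Voronoi cells of this covering have centers within distance 2. A ball of radius 2 can be covered by $d^{O(1)}4^d$ balls of radius $1/2$ [9], so each cell has at most $d^{O(1)}4^d$ neighbors.

We know of no earlier improvement of either base.

### 2.3 Trimming and Entropy Methods

Hoffman recently proved that the chromatic number of $\mathbb R^d$ is at most $(3\sqrt3/2+o(1))^d$; see Davies [10], who gave a short probabilistic proof. Davies trims balls around random centers and bounds the volume of the set of centers that can remove a given point. Our construction uses this idea. His pieces are all separated from one another and form a sparse set. Ours must cover space, so we trim only against centers beyond a threshold distance.

Our lower bounds use the principle that the error of an efficient quantizer is nearly Gaussian, which Zamir and Feder [11] established for lattices. They also use Marton's method [12] of turning entropy bounds into couplings. The additional step here is to control two cells jointly and to find nearby points in them.

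## 3 Preliminaries

### 3.1 Grid Structures

We scale so that $\epsilon=1$. Logarithms are natural. We write $B(p,r)$ for the closed ball of radius $r$ about $p$, and $b_r$ for its volume.

**Definition 1.** A *grid structure* is a partition of $\mathbb R^d$ into non-empty Borel sets of diameter at most 1, called *cells*. Two cells are *neighbors* if their distance is at most 1. In particular, a cell is its own neighbor. The *degree* $\Delta$ is the supremum of the number of neighbors of a cell.

**Definition 2.** The *density* of a grid structure is
$$\theta=\limsup_{L\to\infty}\frac{\#\{\text{cells meeting }B(0,L)\}}{(2L)^d}.$$
A sequence of grid structures with $d\to\infty$ is *economical* if $\theta=e^{o(d)}$.

The isodiametric inequality gives $\theta\ge1$. The cells meeting a ball of radius $1/2$ are mutual neighbors, and $(4r+1)^d$ such balls cover a ball of radius $r$. Hence
$$\text{a ball of radius } r \text{ meets at most }(4r+1)^d\Delta\text{ cells.}\tag{1}$$

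### 3.2 The Cubic Grid

Put $w(k)=\max\{|k|-1,0\}^2$ and $\Theta(a)=\sum_{k\in\mathbb Z}e^{-aw(k)}$.

**Theorem 1.** *The grid of cubes of side $1/\sqrt d$ has degree $(c_0+o(1))^d$, where $c_0=\min_{a>0}e^a\Theta(a)=7.067\ldots$.*

*Proof.* Cubes whose identifiers differ by $z\in\mathbb Z^d$ are neighbors exactly when $\sum_iw(z_i)\le d$. Let $a$ attain the minimum. Draw the $z_i$ independently, with probabilities $e^{-aw(k)}/\Theta(a)$. Each neighbor has probability at least $c_0^{-d}$, which gives the upper bound.

Minimality of $a$ gives $\mathbb E\,w(z_i)=1$. By the central limit theorem, $d-\sqrt d\le\sum_iw(z_i)<d$ with probability bounded away from zero. Each such $z$ has probability at most $c_0^{-d}e^{a\sqrt d}$, which gives the lower bound. ∎

### 3.3 Entropy Inequalities

For a random vector $\xi$ in $\mathbb R^d$, write $\|\xi\|^2=\mathbb E|\xi|^2$. Let $\gamma_a$ be the centered Gaussian law with covariance $(a/d)I$. We call it the Gaussian of *power* $a$.

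We use $H$ for discrete entropy, $h$ for differential entropy, $I$ for mutual information, $\mathrm{KL}$ for relative entropy, and $W_2$ for the quadratic transport distance. For a conditioning variable $F$, define the normalized entropy power and Fisher information by
$$N(\xi|F)=\frac d{2\pi e}\,e^{2h(\xi|F)/d},\qquad J(\xi|F)=\frac1{d^2}\,\mathbb E|\nabla\log p(\xi|F)|^2 .$$
We use the following facts. Their conditional forms follow from the unconditional ones by Jensen's inequality.

**(E1)** Direct calculation gives
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\xi|F)\,\|\,\gamma_a\big)=\frac d2\Big(\frac{\|\xi\|^2}a-1-\log\frac{N(\xi|F)}a\Big).$$
In particular, $N(\xi|F)\le\|\xi-\phi(F)\|^2$ for every function $\phi$.

**(E2)** [13] Stam's inequality states that $N(\xi|F)J(\xi|F)\ge1$. Now let $\xi$ be bounded with finite entropy, let $F$ take finitely many values, and let $Z_a\sim\gamma_a$ be independent of both. Put $\nu(a)=N(\xi+Z_a|F)$ and $J(a)=J(\xi+Z_a|F)$. Then $\nu(a+b)\ge\nu(a)+b$ for $a,b\ge0$. For $a>0$ we have $(\log\nu)'=J$, and $J$ is non-increasing.

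**(E3)** [14] In the setting of (E2), transport along the heat flow gives
$$\mathbb E\,W_2\big(\mathrm{law}(\xi|F),\mathrm{law}(\xi+Z_a|F)\big)\le\frac12\int_0^a\sqrt{J(b)}\,db .$$

**(E4)** (Fathi [15]) If $\mu$ is centered, then for every law $\mu'$,
$$W_2(\mu,\mu')^2\le\frac{2a}d\big(\mathrm{KL}(\mu\|\gamma_a)+\mathrm{KL}(\mu'\|\gamma_a)\big).$$
The case $\mu=\gamma_a$ is Talagrand's inequality [16].

**(E5)** [17] A 1-Lipschitz function of $Z_a$ exceeds its mean by $r$ with probability at most $e^{-dr^2/(2a)}$. A uniform unit vector has first coordinate at least $r\ge0$ with probability at most $e^{-dr^2/2}$.

**Definition 3.** Fix $a>0$. As $d\to\infty$, we say that $\xi$ is *nearly Gaussian of power $a$ given $F$* if the quantity in (E1) is $o(d)$. Equivalently, $\|\xi\|^2\to a$ and $N(\xi|F)\to a$.

In this case (E4) gives $\mathbb E\,W_2(\mathrm{law}(\xi|F),\gamma_a)^2\to0$. It follows that $|\xi|\to\sqrt a$ in probability. It also follows that
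$$\mathbb E\,\phi_F(\xi)-\mathbb E\,\phi_F(G)\to0\tag{2}$$
for any 1-Lipschitz functions $\phi_F$ depending on $F$, where $G\sim\gamma_a$ is independent of $F$.

## 4 The proposed grid structure

### 4.1 Motivation

Scatter centers so that a ball of radius $1/2$ contains polynomially many of them. About $(2t)^d$ centers then lie within distance $t$ of a given center. A cap at height $\ell$ contains about a fraction $(1-4\ell^2)^{d/2}$ of the ball. We can therefore afford to cut off one cap for every center at distance $t$, provided that $\ell>\rho/(2t)$, where $\rho=\sqrt{t^2-1/4}$.

Two balls trimmed in this way are about $t-\rho/t$ apart, whereas the untrimmed balls are $t-1$ apart. With $x=2t$, the gap equals 1 when
$$x-2\sqrt{1-x^{-2}}=2 .\tag{3}$$
The left side increases for $x\ge2$. The solution in this range is $\beta$.

### 4.2 Constructing the Cells

In this section set
$$t=\beta/2,\qquad\rho=\sqrt{t^2-1/4}=t(t-1),$$
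so that $1.96<t<2$ and $1.9<\rho<2$. Also set
$$\delta=\frac1d,\qquad R=\frac12-\delta,\qquad T=t+\frac{\log d}d,\qquad\lambda=\frac{d^2}{b_R}.$$
For large $d$ we have $b_{1/2}\le8b_R$.

**Definition 4.** Let $|y-u|\le R$. A point $v$ *blocks* $(u,y)$ if $|v-u|>T$ and
$$\Big\langle y-u,\frac{v-u}{|v-u|}\Big\rangle\ge\frac{|v-u|-1}2-\delta .$$

**Algorithm 1: TrimmedGrid**

1. Sample a Poisson process of intensity $\lambda$ in $[0,10)^d$. Extend it with period $10\mathbb Z^d$ to a set $C$ of centers.
2. For $u\in C$, let $K_u$ be the set of $y\in B(u,R)$ such that no $v\in C$ blocks $(u,y)$.
3. Divide $\mathbb R^d$ into half-open small cubes of side $d^{-2}$. Assign each small cube, periodically, to a center $u$ such that $K_u$ contains its lowest corner. Fail if there is no such center.
4. Let $g_u$ be the union of the small cubes assigned to $u$. Return the non-empty sets $g_u$.

### 4.3 Complexity Analysis

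We first show that the points blocking a given pair lie in a ball of small volume.

**Lemma 1.** *Let $d$ be large and put $r_0^2=1/4-6(\log d)/d$. If $v$ blocks $(u,y)$, then $y\ne u$ and*
$$v\in B(u+\rho e,r_0),\qquad\text{where } e=\frac{y-u}{|y-u|}.$$

*Proof.* The right side in Definition 4 is positive, so $y\neq u$. Let $a=|v-u|$, and let $\varphi$ be the angle between $e$ and $v-u$. Since $|y-u|\le1/2$, blocking implies $\cos\varphi\ge a-1-2\delta$. In particular $a\le3$. Therefore
$$|v-u-\rho e|^2=a^2-2\rho a\cos\varphi+\rho^2\le Q(a)+24\delta,$$
where $Q(a)=a^2-2\rho a(a-1)+\rho^2$.

We have $Q(t)=t^2-\rho^2=1/4$. For $a\ge t$ we also have $Q'(a)=2a-2\rho(2a-1)\le-7$. As $a>T$, the squared distance is at most $1/4-7(\log d)/d+24/d$. This is at most $r_0^2$ for large $d$. ∎

**Theorem 2.** *With probability $1-o(1)$, Algorithm 1 returns a grid structure with $\Delta\le d^3\beta^d$ and $\theta\le16d^2$.*

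*Proof.* First, we show that Step 3 succeeds. Fix a point $y$. Inside $B(y,3)$, the set $C$ is a Poisson process. For $v\in\mathbb R^d$, let $f(v)$ be the fraction of $B(y,R)$ formed by the points $u$ such that $v$ blocks $(u,y)$. Lemma 1 and Fubini's theorem give
$$\lambda\int f(v)\,dv\le\lambda b_{r_0}\le8d^2\Big(1-\frac{24\log d}d\Big)^{d/2}\le8d^{-10}.$$

By Lemma 1, a blocking point $v$ lies within $1/2$ of $y+(\rho-|y-u|)e$, and $1.4\le\rho-|y-u|\le2$. Thus $f$ vanishes unless $0.9\le|v-y|\le2.5$. Moreover, $e$ makes an angle of at most $30^\circ$ with $v-y$. By (E5), $f\le\eta:=e^{-3d/8}$ everywhere.

The exponential formula for Poisson processes, together with $e^z-1\le2z$ on $[0,1]$, now gives
$$\mathbb P\Big(\sum_{v\in C}f(v)\ge\frac12\Big)\le\exp\Big(-\frac1{2\eta}+\frac{2\lambda}\eta\int f\Big)\le e^{-1/(4\eta)}.$$
Outside this event, at least half of $B(y,R)$ consists of points $u$ for which no center blocks $(u,y)$. This set is determined by the centers outside $B(y,R)$. Conditionally on those centers, it contains a center with probability at least $1-e^{-d^2/2}$. Such a center $u$ has $y\in K_u$. A union bound over the $(10d^2)^d$ corners in one period shows that Step 3 fails with probability $o(1)$.

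Second, we bound distances. Every point of $g_u$ is within $d^{-3/2}<\delta$ of $K_u$, so $g_u$ has diameter at most 1. Suppose that $|u-v|>T$. By Definition 4, the projections of $K_u$ and $K_v$ onto the line $uv$ are at least $1+2\delta$ apart. Hence $g_u$ and $g_v$ are not neighbors.

Finally, we count centers. The number of centers within $T+\delta$ of a fixed corner is Poisson with mean
$$\mu=d^2\Big(\frac{T+\delta}R\Big)^d\le8d^2(ed)^{1/t}\beta^d .$$
It exceeds $2\mu$ with probability at most $e^{-\mu/3}$. Since $\mu\ge\beta^d$, a union bound covers all corners in one period. Every center is within $\delta$ of a corner, so $\Delta\le2\mu\le d^3\beta^d$ for large $d$.

With probability $1-o(1)$, one period contains at most $2\lambda10^d$ centers. Then $\theta\le2\lambda b_{1/2}\le16d^2$. ∎

### 4.4 Overall Algorithm

Store, for one period, the center assigned to each small cube and the neighbor list of each cell. These tables depend only on $d$. A data point is located in $O(d)$ operations by rounding its coordinates and reducing them modulo the period. The non-empty neighbors of a cell are found with at most $d^3\beta^d$ hash-table queries.

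Core points, merging and border points are then handled as in [4], with any exact merging test. The output is the DBSCAN clustering, because cells have diameter at most $\epsilon$ and points in non-neighboring cells are more than $\epsilon$ apart. Each non-empty cell takes part in at most $d^3\beta^d$ merging tests.

**Remark 1.** The tables have size $d^{O(d)}$, and Theorem 2 is asymptotic in $d$. We do not claim a practical speedup in small dimensions, or any change in the cost of a single merging test.

## 5 Lower bounds

Both proofs construct a random pair of cells $(U,V)$. We show that they are neighbors with probability $1-o(1)$, and that $V$ has large entropy given $U$. Throughout, $d\to\infty$, possibly along a subsequence, and we may assume that $\Delta$ is finite.

### 5.1 A Random Pair of Cells

Fix constants $\omega,\sigma>0$. Let $B$ be a ball of radius $d$. Let $\Omega\subseteq B$ be a Borel set of volume at least $\omega b_d$. Its intersections with the cells, when they have positive volume, are called *pieces*. By (1), there are finitely many pieces.

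Choose $X$ uniformly in $\Omega$. Let $U$ be its piece, and let $u$ be the centroid of $U$. Put $M=X+Z$, where $Z\sim\gamma_\sigma$ is independent of $X$. Conditionally on $M$, draw an independent copy $(Y,V,v,Z')$ of $(X,U,u,Z)$. Thus
$$M=X+Z=Y+Z',$$
and the joint law is symmetric in the two copies. Define
$$S=\|X-u\|^2,\qquad s^2=N(X|U),\qquad\nu=N(M|U),\qquad x=e^{H(V|U)/d}.$$
By (E1) and (E2),
$$s^2\le S,\qquad s^2+\sigma\le\nu\le\|M-u\|^2=S+\sigma .\tag{4}$$

**Lemma 2.** *We have $S+s^2\le1/2$. In particular, $s\le1/2$.*

*Proof.* Let $\xi$ be uniform on one piece, translated to have mean zero. Put $S_0=\|\xi\|^2$ and $N_0=N(\xi)$. Apply (E4) with $a=N_0$ to the laws of $\xi$ and $-\xi$. By (E1), this gives a coupling of two copies $\xi,\xi'$ with $\|\xi+\xi'\|^2\le2(S_0-N_0)$. The diameter bound then yields
$$1\ge\|\xi-\xi'\|^2=4S_0-\|\xi+\xi'\|^2\ge2S_0+2N_0 .$$
Now average over the pieces. The number $s^2$ is the weighted geometric mean of the values $N_0$, so it is at most their weighted arithmetic mean. ∎

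**Lemma 3.** *We have*
$$\mathrm{KL}\big(\mathrm{law}(X,Z,Z')\,\|\,\mathrm{law}(X)\otimes\gamma_\sigma\otimes\gamma_\sigma\big)=I(Z;M)=h(M)-h(X)=O(\log d).$$

*Proof.* The relative entropy equals $I(Z';X,Z)=I(Z';X,M)$. By conditional independence and symmetry, this is $I(Z';M)=I(Z;M)=h(M)-h(X)$.

By (E1), $N(M)\le d^2+\sigma$. Also $h(X)\ge\log(\omega b_d)$. The bound follows from Stirling's formula $b_r\sim(2\pi er^2/d)^{d/2}/\sqrt{\pi d}$. ∎

**Lemma 4.** *We have*
$$x^2=(1+o(1))\,\frac{\nu^2}{s^2\,N(M|U,V)} .\tag{5}$$
*If $\nu\ge2s^2$, then*
$$N(M|U,V)\le\Big\|M-\frac{u+v}2\Big\|^2\le\frac\nu2+S-s^2+o(1).\tag{6}$$

*Proof.* Since $U$ and $V$ are independent and identically distributed given $M$,
$$H(V|U)=H(U|M)+h(M|U)-h(M|U,V).$$
Furthermore,
$$H(U|M)=H(U)+h(M|U)-h(M),\qquad H(U)=h(X)-h(X|U).$$
These identities and Lemma 3 give (5).

Put $\bar u=\mathbb E[u|M]$ and $q=\|u-\bar u\|^2$. Then $\|u-v\|^2=2q$, and the parallelogram law gives
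$$\Big\|M-\frac{u+v}2\Big\|^2=S+\sigma-\frac q2 .\tag{7}$$
It remains to bound $q$ from below.

Let $\bar Z=\mathbb E[Z|M]$. By (E1) and Lemma 3,
$$\|\bar Z\|^2=\sigma-\|Z-\bar Z\|^2\le\sigma-N(Z|M)=o(1).$$
Since $\mathbb E\langle Z,u-M\rangle=-\sigma$, it follows that
$$\mathbb E\langle Z,u-\bar u\rangle=\mathbb E\langle Z-\bar Z,u-M\rangle=-\sigma+o(1).$$

The chain rule gives $h(Z|M,U)=h(X|U)+h(Z)-h(M|U)$. The vector $u-\bar u$ is a function of $(M,U)$, so (E1) yields
$$\frac{s^2\sigma}\nu=N(Z|M,U)\le\min_{c\in\mathbb R}\|Z-c(u-\bar u)\|^2=\sigma-\frac{(\sigma-o(1))^2}q .$$
Thus $q\ge(1-o(1))\,\sigma\nu/(\nu-s^2)$. By (4), the right side of (7) is therefore at most
$$S+\frac{\sigma(\nu-2s^2)}{2(\nu-s^2)}+o(1).$$
Using $\sigma\le\nu-s^2$ and $\nu\ge2s^2$ gives the second inequality in (6). The first is (E1). ∎

**Lemma 5.** *If $U$ and $V$ lie in neighboring cells with probability $1-o(1)$, then $\Delta^{1/d}\ge(1-o(1))x$.*

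*Proof.* Put $j=0$ if the cells are neighbors, and $j=\lfloor|u-v|\rfloor+1$ otherwise. Then $\mathbb Ej^2=O(1)$, so $H(j)=O(1)$.

Given $U$ and $j=0$, there are at most $\Delta$ choices for $V$. Given $U$ and $j\ge1$, the piece $V$ lies in $B(u,j+1)$, so (1) leaves at most $(4j+5)^d\Delta$ choices. Hence
$$H(V|U)\le O(1)+\log\Delta+d\,\mathbb E\big[\mathbf 1_{j\ge1}\log(4j+5)\big].$$
The last expectation is $o(1)$ by the Cauchy–Schwarz inequality. ∎

### 5.2 Economical Grid Structures

In an economical structure, most of space is covered by cells of nearly maximal volume. We show that a typical pair of such cells cannot be separated further than the trimming in Section 4 separates them.

**Theorem 3.** *Every economical sequence of grid structures has $\Delta\ge(\beta-o(1))^d$.*

*Proof.* Fix any $t$ with $1<t<\beta/2$, and put
$$\rho^2=t^2-\frac14,\qquad\sigma=\frac{t^2}2-\frac14 .$$
By (3), $t-\rho/t<1$. We prove that $x\to2t$ and that $U,V$ are neighbors with probability $1-o(1)$. The theorem then follows from Lemma 5 on letting $t\to\beta/2$.

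*Step 1: choosing $\Omega$.* Call a cell *large* if its volume is at least $b_{1/2}/(4\theta)$. For all sufficiently large $L$, the other cells cover at most a third of $B(0,L)$.

Choose $z$ uniformly in $B(0,L+d)$. A cell meeting $B(0,L)$ lies inside $B(z,d)$ with probability at least $(d-1)^d/(L+d)^d$. Averaging, with $L$ large, gives a ball $B=B(z,d)$ such that the large cells contained in $B$ have total volume at least $b_d/7$. Let $\Omega$ be their union.

Since $\theta=e^{o(d)}$, we have $s^2\ge1/4-o(1)$. Lemma 2 and (4) give
$$s^2\to\tfrac14,\qquad S\to\tfrac14,\qquad\nu\to\tfrac{t^2}2 .$$
Thus, given $U$, the vectors $X-u$ and $M-u$ are nearly Gaussian of powers $1/4$ and $t^2/2$, respectively.

*Step 2: the entropy of the pair.* By (6),
$$N(M|U,V)\le\Big\|M-\frac{u+v}2\Big\|^2\le\frac{t^2}4+o(1).$$
We prove a matching lower bound.

Apply (E2) to $(\xi,F)=(X,U)$. As in (4), $\nu(a)\to1/4+a$ for each fixed $a$. For $0<a<\sigma$, monotonicity of $J$ gives
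$$J(M|U)\le\frac1a\log\frac{\nu(\sigma)}{\nu(\sigma-a)} .$$
Letting first $d\to\infty$ and then $a\to0$ shows that $J(M|U)\le2/t^2+o(1)$.

The density of $M$ given $(U,V)$ is proportional to $p(m|U)\,p(m|V)/p(m)$. Let $\psi_U$, $\psi_V$ and $\psi$ be the logarithmic gradients of these three densities at $M$. Then $\psi=\mathbb E[\psi_U|M]=\mathbb E[\psi_V|M]$. The logarithmic gradient of the conditional density is
$$(\psi_U-\psi)+(\psi_V-\psi)+\psi ,$$
and its three terms are orthogonal in $L^2$. Its squared norm is $2\|\psi_U\|^2-\|\psi\|^2$. Hence $J(M|U,V)\le2J(M|U)$, and Stam's inequality gives $N(M|U,V)\ge t^2/4-o(1)$.

Consequently, $M-(u+v)/2$ is nearly Gaussian of power $t^2/4$ given $(U,V)$. Equation (5) now gives $x\to2t$. Put $D=v-u$. The identity
$$|D|^2=2|M-u|^2+2|M-v|^2-4\Big|M-\frac{u+v}2\Big|^2$$
shows that $\|D\|^2\to t^2$ and that $|D|\to t$ in probability.

*Step 3: a point near $U$ in the direction of $V$.* Let
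$$W=Y-u=(X-u)+Z-Z' .$$
By Step 1 and Lemma 3, the law of $(X-u,Z,Z')$ given $U$ has average relative entropy $o(d)$ with respect to $\gamma_{1/4}\otimes\gamma_\sigma\otimes\gamma_\sigma$. By data processing, $W$ is nearly Gaussian of power $1/4+2\sigma=\rho^2$ given $U$.

Both $W/(2\rho)$ and $X-u$ are therefore nearly Gaussian of power $1/4$ given $U$. Apply (2) to each of them, with the function $\mathrm{dist}(u+\cdot\,,U)$. Since $X\in U$, we obtain
$$\mathbb E\,\mathrm{dist}\big(u+W/(2\rho),\,U\big)\to0 .\tag{8}$$

Next, $\|W-D\|^2=\|Y-v\|^2\to1/4$, which implies $\mathbb E\langle W,D\rangle\to\rho^2$. For $\xi=W-(\rho^2/t^2)D$ it follows that
$$\|\xi\|^2\to\rho^2-\frac{\rho^4}{t^2}=\frac{\rho^2}{4t^2}.$$
Since $V$ is a function of $Y$, we have $h(Y|U,V)=h(Y|U)-H(V|U)$. Thus
$$N(\xi|U,V)=\frac{N(W|U)}{x^2}\to\frac{\rho^2}{4t^2}.$$
So $\xi$ is nearly Gaussian given $(U,V)$.

Put $\kappa=\rho/(2t^2)$, so that $W/(2\rho)=\kappa D+\xi/(2\rho)$. Let $G$ be a Gaussian of power $1/(16t^2)$, independent of $(U,V)$. By (2) and (8),
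$$\mathbb E\,\mathrm{dist}(u+\kappa D+G,\,U)\to0 .$$

*Step 4: the distance between the cells.* The law of $(U,V)$ is symmetric. With the same vector $G$, we therefore also have
$$\mathbb E\,\mathrm{dist}(v-\kappa D+G,\,V)\to0 .$$
The two points $u+\kappa D+G$ and $v-\kappa D+G$ differ by $(1-2\kappa)D$. Its length tends in probability to $t-\rho/t<1$. Hence $\mathrm{dist}(U,V)<1$ with probability $1-o(1)$. ∎

**Remark 2.** A diagonal argument gives an equivalent statement. For every $c<\beta$ there is an $\eta>0$ such that, for large $d$, any grid structure of degree at most $c^d$ has density at least $e^{\eta d}$. Lowering the base below $\beta$, if it is possible at all, requires exponentially more cells.

### 5.3 Arbitrary Grid Structures

Without a bound on the density, $X-u$ need not be nearly Gaussian. We instead show that the midpoint of $X$ and $Y$ is close to both cells, choosing $\sigma$ to suit the structure.

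**Theorem 4.** *Every grid structure in $\mathbb R^d$ has $\Delta\ge(\sqrt{14}-o(1))^d$.*

*Proof.* Fix $0<\delta<1/20$. Write $g(p)$ for the cell containing $p$.

*Step 1: choosing $\sigma$ and $\Omega$.* With $G\sim\gamma_1$, define
$$\phi_p(r)=\mathbb E\,\mathrm{dist}(p+rG,\,g(p)).$$
This function is 1-Lipschitz in $r$ and vanishes at $0$. It is at least $r\,\mathbb E|G|-1$, where $\mathbb E|G|\to1$. For large $d$ and every $p$, some $r\in\delta\mathbb Z\cap(0,2]$ therefore satisfies
$$\tfrac12-2\delta\le\phi_p(r)\le\tfrac12-\delta .\tag{9}$$

Take $B=B(0,d)$. One value of $r$ satisfies (9) on a set $\Omega\subseteq B$ of volume at least $(\delta/2)b_d$. Put $\sigma=2r^2$. There are finitely many possible values of $r$, so we may assume that it is constant along our sequence of dimensions.

*Step 2: the cells are neighbors.* The midpoint of $X$ and $Y$ is $X+(Z-Z')/2$. Under the product law in Lemma 3, $(Z-Z')/2$ is independent of $X$ and has law $\gamma_{r^2}$. By (9) and (E5), the event
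$$\mathrm{dist}\big(X+(Z-Z')/2,\ g(X)\big)\ge\tfrac12$$
has probability at most $e^{-d\delta^2/8}$ under that law.

For any laws $P,P'$ and any event $A$, data processing gives
$$P(A)\log\frac1{P'(A)}\le\mathrm{KL}(P\|P')+\log2 .$$
By Lemma 3, our event therefore has probability $o(1)$ under the actual law. The same holds for $g(Y)$ by symmetry. Thus $g(X)$ and $g(Y)$ are neighbors with probability $1-o(1)$, and Lemma 5 applies.

*Step 3: a lower bound on $\nu$.* Use the functions $\nu(a)$ and $J(a)$ of (E2) for $(X,U)$. Since $U\subseteq g(X)$, (9) and (E3) give
$$\frac12-2\delta\le\frac12\int_0^{\sigma/2}\sqrt{J(a)}\,da .\tag{10}$$

Put
$$k(a)=\sqrt{s^2+a},\qquad\Lambda(a)=\log\frac{\nu(a)}{k(a)^2}.$$
By (E2), $\Lambda\ge0$ and $J=k^{-2}+\Lambda'$. Therefore
$$\sqrt J\le\frac12\Big(Jk+\frac1k\Big)=\frac1k+\frac{k\Lambda'}2 .$$
Let $k_1=k(\sigma/2)$. Integrate by parts on $[a_0,\sigma/2]$, use $\Lambda\ge0$ and $k'\ge0$, and let $a_0\to0$. Then (10) gives
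$$s+\frac12-2\delta\le k_1\Big(1+\frac14\Lambda(\sigma/2)\Big).$$

Comparing derivatives shows that $1+\frac14\log(1+z)\le\sqrt{1+z/2}$ for $z\ge0$. Apply this with $1+z=\nu(\sigma/2)/k_1^2$, and use $\nu(\sigma/2)+\sigma/2\le\nu$. We obtain
$$\Big(s+\frac12-2\delta\Big)^2\le\frac{k_1^2+\nu(\sigma/2)}2\le\frac{s^2+\nu}2 .$$
Since $s\le1/2$, it follows that $\nu\ge2s^2$, and that
$$\nu\ge(1-O(\delta))\,\nu_0,\qquad\text{where }\nu_0=s^2+2s+\tfrac12 .$$

*Step 4: the count.* Lemma 2 gives $S-s^2\le1/2-2s^2$. By Lemma 4,
$$x^2\ge(1-o(1))\,\frac{2\nu^2}{s^2(\nu+1-4s^2)} .$$
The fraction increases with $\nu$. Hence
$$x^2\ge(1-O(\delta)-o(1))\,\frac{2\nu_0^2}{s^2(\nu_0+1-4s^2)} .$$
The last fraction is at least 14, because
$$\nu_0^2-7s^2(\nu_0+1-4s^2)=\tfrac14(1-2s)^2(22s^2+12s+1)\ge0 .$$
Lemma 5 gives $\liminf\Delta^{1/d}\ge\sqrt{14}\,(1-O(\delta))$. Letting $\delta\to0$ completes the proof. ∎

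**Remark 3.** Theorems 3 and 4 apply to every DBSCAN algorithm that uses a fixed partition of space. For a suitable finite data set, one neighboring cell query must return that many non-empty cells, whatever index is used. The theorems do not address algorithms that adapt the cells to the data or avoid listing all neighbors.

## 6 Conclusions

We studied how the shape of the cells affects the number of neighbors in grid-based DBSCAN. Cubes give the base $7.067\ldots$, and thin coverings by balls give the base 4. Trimming the balls against distant centers lowers the base to $\beta=3.9343\ldots$, and no economical partition has a smaller base.

For arbitrary partitions, we raised the lower bound on the base from 3 to $\sqrt{14}$. It remains open whether a partition with exponentially more cells can have a base below $\beta$.
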